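\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\DeclareMathOperator{\sd}{sd}

\title{The Error Floor of FGRPO on Non-IID Data\\ Is Inverse-Square in the Reward Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Federated group relative policy optimization} (FGRPO) weights each client by its \emph{relative performance gain} (RPG), the excess of its reward over a moving baseline. The known convergence bound has an error floor of at least $4\kappa^2$, where $\kappa$ measures data heterogeneity, however many samples are drawn. We show that the algorithm does much better. Suppose that prompts are sampled independently, rewards are bounded, and mean rewards are Lipschitz in the model. If each reported reward averages $n$ prompts, the worst-case floor of the unmodified algorithm is $\Lambda^2/n^2+O(n^{-5/2})$. We give $\Lambda$ explicitly and prove that it is attained. The order $n^{-2}$ also occurs for GRPO with binary rewards. With the original learning rates, $n\ge T^{1/4}$ therefore gives an $O(T^{-1/2})$ rate over $T$ rounds with no floor. Retuned learning rates give a linear speedup in the number of clients.
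\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Group relative policy optimization} (GRPO)~\cite{shao} trains a language model by comparing several answers to the same prompt. It needs no critic and has become a standard way to train reasoning models. When the prompts belong to owners who cannot pool them, it is natural to run GRPO within \emph{federated learning}~\cite{mcmahan}. The server must then combine updates from clients whose tasks differ in difficulty.

Chen et al.~\cite{chen} proposed FGRPO for this setting. Its server compares each client's reward with a moving average of that client's earlier rewards, turns the resulting RPG scores into softmax weights, and takes an Adam step. Their main theorem states that
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2
\le O\!\left(\frac1{\sqrt T}\right)
+\frac{4c_{\max}^2}{c_{\min}^2}\,e^{2h_{\max}/\tau_{\min}}\left(\kappa^2+\frac{\sigma^2}{E}\right).
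\end{equation}
Here $\kappa^2$ bounds the heterogeneity, $\sigma^2$ bounds the gradient variance, and $E$ is the number of local steps. The scores are bounded by $h_{\max}$, the temperature is at least $\tau_{\min}$, and the spectrum of the preconditioner is assumed to lie in $[c_{\min},c_{\max}]$. They describe the last term as an irreducible error floor. The later analysis of Fed-GRPO~\cite{guo}, a different reward-weighted method, also contains floors and measures stationarity for an objective that changes with the weights. Neither result decides whether RPG weighting really keeps the model away from the stationary points of $F$.

In this paper, we determine the floor. The proof of~\eqref{eq:old} uses only the boundedness of the scores, so it allows one client to be favored forever. An RPG score, however, is the difference between a reward and its own moving average. When the model moves slowly, the mean reward cancels and sampling noise remains. If $n$ prompts enter each reported reward, this noise has size $n^{-1/2}$. Its first-order effect averages out over rounds, leaving a bias of order $1/n$ that we compute. Our contributions are as follows.
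\begin{itemize}
\item We prove that the floor of FGRPO is at most $\Lambda^2/n^2+O(n^{-5/2})$ for an explicit $\Lambda$ (Theorem~\ref{thm:main}). A sampling assumption on the rewards replaces the assumptions of~\cite{chen} on the scores and the preconditioner. Exact convergence with growing $n$, and a linear speedup, follow (Corollary~\ref{cor:rates}).
\item We prove that the constant $\Lambda$ cannot be lowered (Theorem~\ref{thm:lower}). We also give a binary-reward GRPO problem whose floor has order $n^{-2}$ (Theorem~\ref{thm:grpo}).
\item Without the sampling assumption, we still divide the floor in~\eqref{eq:old} by at least $16c_{\max}^2/c_{\min}^2$ for the uniform objective. The new bound vanishes as the weights become uniform (Theorem~\ref{thm:bounded}).
\end{itemize}

Sec.~\ref{sec:sys} sets up the model. Sec.~\ref{sec:fgrpo} recalls the algorithm and states the upper bounds, and Sec.~\ref{sec:lower} states the lower bounds. Sec.~\ref{sec:rel} discusses earlier work, and Sec.~\ref{sec:conc} concludes. The proofs are in the appendix.

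\section{System Model and Preliminaries}\label{sec:sys}

\subsection{Federated Learning}

There are $N\ge2$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. The objective is $F=\avg F_i$, and the initial model satisfies $F(\theta^0)-\inf F\le D$. We use the uniform average because FGRPO treats the clients symmetrically and takes no objective weights as input. Theorem~\ref{thm:bounded} also covers other weights. We measure stationarity by
\[
\cG_T=\left(\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2\right)^{1/2}.
\]
The \emph{error floor} is $\limsup_{T\to\infty}\cG_T^2$ under the learning rates of~\cite{chen}, recalled in~\eqref{eq:rates} below.

\subsection{GRPO}

Given a prompt, a client samples $K$ outputs from the policy $\pi_\theta$ and scores them. The advantage of an output is its reward minus the group mean, divided by the group standard deviation. It is zero if all rewards in the group agree. The client differentiates the advantage-weighted surrogate of~\cite{shao} at the sampling policy.

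One prompt at client $i$ thus produces a pair $(\rho,g)$, whose law we denote by $P_i(\theta)$. Here $\rho$ is the mean reward of the group and $g$ is the negative of the surrogate gradient, so that all objectives are minimized. Both are computed from the same outputs, and we allow any dependence between them. We write
\[
\mu_i(\theta)=\E\rho,\qquad V_i(\theta)=\operatorname{Var}(\rho),\qquad \Gamma_i(\theta)=\E[(\rho-\mu_i(\theta))g].
\]

\section{FGRPO}\label{sec:fgrpo}

\subsection{Overview}

We recall the algorithm of~\cite{chen}.

\paragraph{Client side.}
In round $t$, client $i$ starts from $\theta_i^{t,0}=\theta^t$ and takes $E$ steps
\[
\theta_i^{t,e+1}=\theta_i^{t,e}-\hat\alpha\,g_i^{t,e},
\]
where $g_i^{t,e}$ averages the gradients of $B$ prompts. It reports $\theta_i^{t,E}$ and the mean reward $R_i^t$ of its last $W\le E$ steps. The \emph{reward sample size} is $n=BW$.

\paragraph{Server side.}
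The server computes
\begin{align*}
r_i^t&=R_i^t-\varphi_i^{t-1}, &
\varphi_i^t&=\varphi_i^{t-1}+\lambda r_i^t,\\
\hat\sigma_i^t&=\operatorname{clip}\big(\iota\hat\sigma_i^{t-1}+(1-\iota)|r_i^t|,\sigma_{\min},\sigma_{\max}\big), &
h_i^t&=r_i^t/(\hat\sigma_i^t+\varepsilon),\\
\tau^t&=\tau_{\min}+(\tau_{\max}-\tau_{\min})e^{-\lambda_{\rm anneal}t}, &
\omega^t&=\operatorname{softmax}(h^t/\tau^t).
\end{align*}
It forms $\Delta^t=\sum_i\omega_i^t(\theta_i^{t,E}-\theta^t)$ and updates coordinatewise, starting from $m^{-1}=v^{-1}=0$:
\[
m^t=\beta_1m^{t-1}+(1-\beta_1)\Delta^t,\quad
v^t=\beta_2v^{t-1}+(1-\beta_2)(\Delta^t)^2,\quad
\theta^{t+1}=\theta^t+\frac{\alpha\,m^t}{\sqrt{v^t}+\epsilon}.
\]

The \emph{server hyperparameters} are fixed: $\lambda\in(0,1]$, $\iota,\beta_1,\beta_2\in[0,1)$, $0<\sigma_{\min}\le\sigma_{\max}$, $0<\tau_{\min}\le\tau_{\max}$, $\varepsilon\ge0$, and $\lambda_{\rm anneal},\epsilon>0$. The initial values $\varphi_i^{-1}\in[0,1]$ and $\hat\sigma_i^{-1}\in[\sigma_{\min},\sigma_{\max}]$ are arbitrary. We describe the learning rates by $\eta=E\hat\alpha$ and $\gamma=\alpha\eta/\epsilon$. The choice $\alpha=T^{-1/4}$, $\hat\alpha=1/(ELT^{1/4})$ of~\cite{chen} is
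\begin{equation}\label{eq:rates}
\eta=\frac1{LT^{1/4}},\qquad \gamma=\frac1{\epsilon L\sqrt T}.
\end{equation}

\subsection{Convergence Analysis}

The first four assumptions come from~\cite{chen}. The fifth says how the rewards are generated. Appendix~\ref{app:ass} discusses them. Let $\mathcal F_{t,e}$ be the history before local step $e$ of round $t$.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla F_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Unbiased Gradients]\label{a:noise}
Given $\mathcal F_{t,e}$, the noise $\xi_i^{t,e}=g_i^{t,e}-\nabla F_i(\theta_i^{t,e})$ has mean zero and second moment at most $\sigma^2$. We write $\sigma^2=\sigma_0^2/B$.
\end{assumption}

\begin{assumption}[Bounded Second Moment]\label{a:moment}
At every query point, $\E[\|g_i^{t,e}\|^2\mid\mathcal F_{t,e}]\le G^2$. In particular, $\|\nabla F_i\|\le G$.
\end{assumption}

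\begin{assumption}[Bounded Heterogeneity]\label{a:het}
For all $\theta$, $\avg\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\kappa^2$.
\end{assumption}

\begin{assumption}[Reward Sampling]\label{a:reward}
The clients sample independently. Given $\mathcal F_{t,e}$, the $B$ pairs drawn by client $i$ are i.i.d.\ with law $P_i(\theta_i^{t,e})$. Rewards lie in $[0,1]$, and every $\mu_i$ is $M$-Lipschitz.
\end{assumption}

Under Assumption~\ref{a:reward}, $\sigma_0^2$ bounds the gradient variance of one prompt. Define
\[
a=\frac1{(\sigma_{\min}+\varepsilon)\tau_{\min}},\qquad
A_1=\frac{a^2}{2-\lambda}\left(1-\frac2N\right),\qquad
A_2=a\left(1-\frac1N\right)\frac WE,
\]
and
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{V\in[0,1/4]^N}\left\{A_1\kappa\,\sd(V)+A_2\sigma_0\,\avg\sqrt{V_i}\right\},
\end{equation}
where $\sd(V)^2=\avg(V_i-\bar V)^2$ and $\bar V$ is the mean of the entries of $V$.

\begin{theorem}[Sharp Non-Convex Convergence of FGRPO]\label{thm:main}
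Under Assumptions~\ref{a:smooth}--\ref{a:reward}, there are $C>0$ and $\gamma_0\in(0,1]$ such that, for all $T\ge1$, $\eta>0$ and $0<\gamma\le\gamma_0$,
\begin{equation}\label{eq:main}
\cG_T\le\frac\Lambda n+C\cR,\qquad
\cR=\underbrace{\frac1{\sqrt{\gamma T}}+\sqrt{\frac\gamma{Nn}}+\frac{\sqrt\gamma}n+\eta}_{\text{optimization terms}}
+\underbrace{\frac1{n^{3/2}}}_{\text{higher-order bias}}.
\end{equation}
The constants depend only on $L,G,M,D,\kappa,\sigma_0$ and the server hyperparameters. They do not depend on $N,d,B,W,E$ or $T$.
\end{theorem}

To see the size of $\Lambda$, note that $\sd(V)\le1/8$. Test~\eqref{eq:Lambda} on the vector with all entries $1/4$, and on a vector with $\lfloor N/2\rfloor$ entries $1/4$ and the rest $0$. This gives
\[
\max\{A_1\kappa/9,\;A_2\sigma_0/2\}\le\Lambda\le A_1\kappa/8+A_2\sigma_0/2.
\]
For $N\ge3$, the leading term of the floor is therefore, up to absolute constants,
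\[
\frac{a^4\kappa^2}{(BW)^2}+\frac{a^2\sigma_0^2}{(BE)^2}.
\]
The floor in~\eqref{eq:old} is a multiple of $\kappa^2+\sigma_0^2/(BE)$. The heterogeneity term now decays with the sample size, and the noise term decays with twice the exponent.

The proof shows that FGRPO moves on average along $-(\nabla F+b/n)$, where
\begin{equation}\label{eq:field}
b(\theta)=\avg\Big[A_1V_i(\theta)\big(\nabla F_i(\theta)-\nabla F(\theta)\big)+A_2\Gamma_i(\theta)\Big].
\end{equation}
The precise statement is~\eqref{eq:master}. The first part of $b/n$ is the bias that the weights $N^{-1}(1+A_1(V_i-\bar V)/n)$ would produce. In this sense RPG favors, in the long run, the clients whose rewards are \emph{noisiest}. The second part arises because a client's weight and gradient use the same samples. If rewards are noiseless, there is no floor for any $\kappa$ and $\sigma$ (Remark~\ref{rem:exact}).

\begin{corollary}[Exact Convergence and Linear Speedup]\label{cor:rates}
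Let Assumptions~\ref{a:smooth}--\ref{a:reward} hold.
\begin{itemize}
\item[(a)] With the learning rates~\eqref{eq:rates}, $\cG_T\le\Lambda/n+O(T^{-1/4}+n^{-3/2})$. In particular, $\cG_T^2=O(T^{-1/2})$ whenever $BW\ge T^{1/4}$.
\item[(b)] With $\gamma=\min\{\gamma_0,\sqrt{Nn/T}\}$ and $\eta\le T^{-1/2}$,
\[
\cG_T^2=O\!\left(\frac1{\sqrt{NnT}}+\frac1T+\frac1{n^2}\right).
\]
For $W=E$ and $\varsigma\in(0,1]$, FGRPO can thus reach $\cG_T\le\varsigma$ with $O(\varsigma^{-2})$ rounds and $O(\varsigma^{-4}+N\varsigma^{-3})$ prompts in total.
\end{itemize}
\end{corollary}

For $N\le1/\varsigma$ the total is $O(\varsigma^{-4})$. This is the order of the lower bound for smooth non-convex optimization with bounded-variance gradients~\cite{arjevani}.

Our last upper bound does not use Assumption~\ref{a:reward}. Like~\eqref{eq:old}, it treats the scores as arbitrary bounded numbers.

\begin{theorem}[Arbitrary Bounded Scores]\label{thm:bounded}
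Let Assumptions~\ref{a:smooth}--\ref{a:het} hold, and let $|h_i^t|\le h_{\max}$ for all $i,t$. With the learning rates~\eqref{eq:rates},
\[
\cG_T\le\sinh\!\left(\frac{h_{\max}}{\tau_{\min}}\right)\sqrt{\kappa^2+\frac{\sigma^2}E}+O(T^{-1/4}).
\]
If $F$ is any other fixed convex combination of the $F_i$, the same bound holds with $\cosh$ in place of $\sinh$.
\end{theorem}

For $X\ge0$ we have $\sinh^2X\le e^{2X}/4$ and $\cosh^2X\le e^{2X}$. The floor in~\eqref{eq:old} is thus divided by at least $16c_{\max}^2/c_{\min}^2$ in the first case, and by at least $4c_{\max}^2/c_{\min}^2$ in the second.

\section{Lower Bounds}\label{sec:lower}

Both results below concern FGRPO with its actual scores, local steps and Adam update. Their constants may depend on $N$, but not on $B,W,E,T$ or the learning rates.

\begin{theorem}[Optimality of $\Lambda$]\label{thm:lower}
Fix the server hyperparameters, $N\ge2$, $L>0$, $M,D,\kappa,\sigma_0\ge0$, and $G>(N\kappa^2+\sigma_0^2)^{1/2}$. There is $C>0$ such that, for all $B$ and $W\le E$, some one-dimensional convex losses $F_i$ and laws $P_i$ satisfy Assumptions~\ref{a:smooth}--\ref{a:reward} and give
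\[
\left|\cG_T-\frac\Lambda n\right|\le C\cR
\qquad\text{for all }T\ge1,\ \eta>0,\ 0<\gamma\le\gamma_0.
\]
Hence the worst-case error floor under these assumptions is $\Lambda^2/n^2+O(n^{-5/2})$.
\end{theorem}

That instance specifies the laws $P_i$ directly. The next one derives them from a policy and the GRPO surrogate.

\begin{theorem}[A GRPO Instance]\label{thm:grpo}
Fix the server hyperparameters and $N\ge3$. There is a GRPO problem with one parameter, binary rewards, group size two and no KL penalty that satisfies Assumptions~\ref{a:smooth}--\ref{a:reward} and has the following property. For some $c,C>0$,
\[
\cG_T\ge\frac cn-C\cR
\qquad\text{for all }B,\ W\le E,\ T\ge1,\ \eta>0,\ 0<\gamma\le\gamma_0.
\]
\end{theorem}

The floor of this problem is $\Theta(n^{-2})$ for large $n$. It also shows that the exponent $1/4$ in Corollary~\ref{cor:rates}(a) is sharp. Under~\eqref{eq:rates}, if $n\to\infty$ and $n=o(T^{1/4})$, then $\sqrt T\,\cG_T^2\to\infty$.

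\section{Brief Literature Survey}\label{sec:rel}

The closest work is~\cite{chen}, which supplies the algorithm and the bound~\eqref{eq:old}. Fed-GRPO~\cite{guo} weights clients by their reward standard deviations by design. Formula~\eqref{eq:field} shows that RPG has a weak implicit preference of the same kind. PubSwap~\cite{nayak} coordinates federated GRPO clients through public data.

Server-side Adam is due to Reddi et al.~\cite{reddi}. Their analysis, and that of FedAMS~\cite{wlc}, gives a linear speedup for weights that do not depend on the updates. Loss-dependent client selection leads to a bound with a non-vanishing bias term~\cite{cho}, and unequal participation changes the objective that federated averaging solves~\cite{wangji,xiang}. A recent analysis of loss-based weights works with their maximal deviation from uniform~\cite{kundroo}. Theorem~\ref{thm:bounded} is an argument of this last type, in the style of biased SGD~\cite{ajall}. Bounding only the size of the RPG weight fluctuations would suggest a floor of order $1/n$. The order $1/n^2$ requires their cancellation over rounds.

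Several of our tools are standard. A second-order expansion gives a bias of order $1/n$ in self-normalized importance sampling~\cite{agapiou} and in conditional stochastic optimization~\cite{hu}. Comparing with an earlier iterate to handle dependent noise is common in stochastic approximation~\cite{bhandari}. Our contribution is to reduce the RPG feedback loop to filtered reward noise, and to compute the resulting floor with matching bounds.

\section{Conclusion}\label{sec:conc}

With Lipschitz mean rewards, the error floor of FGRPO is caused by sampling noise in the reported rewards. Its worst-case value is $\Lambda^2/n^2$ to leading order, so it can be made arbitrarily small without changing the algorithm. The result is sharp as $n$ grows, and we have not determined the floor for small $n$. The constant $C$ is not optimized: our proof lets it grow with $1/\epsilon$ and exponentially with $a$. The analysis concerns stationarity at small learning rates, and it does not address whether RPG helps early in training.

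\appendix

\section{Proof of Theorem~\ref{thm:main}}

We comment on the assumptions in Sec.~\ref{app:ass} and give the proof in Sec.~\ref{app:proof}.

\subsection{Assumptions}\label{app:ass}

\begin{itemize}
\item \textbf{Assumptions~\ref{a:smooth}--\ref{a:het}.} Chen et al.\ state the second-moment bound without conditioning and use it conditionally in their local drift lemma. We state the conditional form. No higher moments of the gradients are needed.
\item \textbf{Assumption~\ref{a:reward}.} The independence holds when prompts are drawn with replacement. The Lipschitz condition holds for a differentiable policy on finitely many outputs whose Fisher information has norm at most $I_0$. Indeed, if $R\in[0,1]$ is the reward of one output and $u$ is a unit vector, then
\[
|\langle\nabla\mu_i,u\rangle|=\big|\E[(R-\tfrac12)\langle\nabla\log\pi_\theta,u\rangle]\big|\le\tfrac12\sqrt{I_0}.
\]
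We assume no relation between $\mu_i$ and $F_i$.
\item \textbf{Scores and preconditioner.} Rewards in $[0,1]$ give $|r_i^t|\le1$, so the logits $x_i^t=h_i^t/\tau^t$ satisfy $|x_i^t|\le a$. We assume nothing about the preconditioner.
\end{itemize}

\subsection{Proof Details}\label{app:proof}

Lemma~\ref{l:softmax} expands the softmax, and Lemma~\ref{l:drift} controls the local steps. Lemma~\ref{l:descent} removes the momentum and the preconditioner from the descent inequality. Lemmas~\ref{l:reward} and~\ref{l:logit} replace the logits by filtered reward noise. The main proof then computes the bias that this noise creates. We prove descent for a general test function, so that the same inequality yields the lower bounds.

\paragraph{Notation.}
The constant $C$ may change from line to line. Let $\E_t$ denote expectation given the history before round $t$. For $c\in\mathbb R^N$, put
\[
\bar c=\avg c_i,\qquad \tilde c_i=c_i-\bar c,\qquad |c|_k=\Big(\avg|c_i|^k\Big)^{1/k}.
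\]
We use the same notation for $N$-tuples of vectors. For random sequences indexed by rounds, put
\[
\langle p,q\rangle_T=\frac1T\sum_{t=0}^{T-1}\E\langle p^t,q^t\rangle,\qquad \|p\|_T=\langle p,p\rangle_T^{1/2}.
\]
For sequences of $N$-tuples, $\|\cdot\|_T$ is formed with $|\cdot|_2$. In sums over delays, terms with a negative round index are omitted. Delaying a sequence does not increase $\|\cdot\|_T$.

Let $f^t=\nabla F(\theta^t)$, so that $\cG_T=\|f\|_T$. Define
\[
\delta_i^t=\nabla F_i(\theta^t)-f^t,\qquad
\zeta_i^t=\frac1E\sum_{e=0}^{E-1}\xi_i^{t,e},\qquad
\psi_i^t=\frac1E\sum_{e=0}^{E-1}\big(\nabla F_i(\theta_i^{t,e})-\nabla F_i(\theta^t)\big).
\]
The aggregated gradient $u^t=-\Delta^t/\eta$ splits as
\begin{equation}\label{eq:split}
u^t=f^t+\underbrace{\sum_i\omega_i^t\delta_i^t}_{H^t}+\underbrace{\sum_i\omega_i^t\zeta_i^t}_{Z^t}+\sum_i\omega_i^t\psi_i^t.
\end{equation}
Finally, set
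\[
U=\|u\|_T,\qquad \nu=\frac1{\sqrt{Nn}}+\frac1n,\qquad \chi=\gamma U+\eta+T^{-1/2}+n^{-3/2}.
\]

\subsubsection{Auxiliary Lemmas}

\begin{lemma}[Softmax Bounds]\label{l:softmax}
Let $w(x)=N\operatorname{softmax}(x)$. For $x,y\in[-X,X]^N$, with $C$ depending only on $X$:
\begin{itemize}
\item[(a)] $w_i(x)\le e^{2X}$, $\ |w(x)|_2\le\cosh X$, and $|w(x)-1|_2\le\sinh X$;
\item[(b)] $|w(x)-w(y)|_2\le C|x-y|_2$;
\item[(c)] $|w(y)-1-\tilde y|_2\le C|y|_4^2$ and $\big|w(y)-1-\tilde y-\frac12\tilde y^2+\frac12|\tilde y|_2^2\big|_2\le C|y|_6^3$, where $\tilde y^2$ is taken entrywise.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound is immediate. The second is Kantorovich's inequality. With $c_i=e^{x_i}$, averaging $(c_i-e^{-X})(e^X-c_i)\ge0$ gives $|c|_2^2\le2\bar c\cosh X-1\le\bar c^2\cosh^2X$. The third follows from $|w-1|_2^2=|w|_2^2-1$.

(b) The Jacobian of $w$ is $N(\operatorname{diag}\omega-\omega\omega^\top)$ with $\omega=w/N$. On the cube, its eigenvalues lie in $[0,e^{2X}]$.

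(c) We have $w_i(y)=e^{\tilde y_i}/(N^{-1}\sum_ke^{\tilde y_k})$. The numerator is $1+\tilde y_i+\frac12\tilde y_i^2+O(|\tilde y_i|^3)$. The denominator is at least $1$ and equals $1+\frac12|\tilde y|_2^2+O(|\tilde y|_3^3)$. Since $|\tilde y_i|\le2X$, division gives
\[
w_i(y)=1+\tilde y_i+\tfrac12\tilde y_i^2-\tfrac12|\tilde y|_2^2+O(|\tilde y_i|^3+|\tilde y|_3^3).
\]
In particular, $w_i(y)=1+\tilde y_i+O(\tilde y_i^2+|\tilde y|_2^2)$. Take $|\cdot|_2$ and use $|\tilde y|_k\le2|y|_k$.
\end{proof}

The next two lemmas use only Assumptions~\ref{a:smooth}--\ref{a:moment} and a uniform bound $|x_i^t|\le X$.

\begin{lemma}[Local Drift]\label{l:drift}
For all $i,t,e$, we have $\E_t\zeta_i^t=0$ and
\[
\E_t\|\zeta_i^t\|^2\le\frac{\sigma^2}E,\quad
\E_t\|\theta_i^{t,e}-\theta^t\|^2\le\eta^2G^2,\quad
\E_t\Big\|\sum_i\omega_i^t\psi_i^t\Big\|^2\le C\eta^2,\quad
\E_t\|u^t\|^2\le C.
\]
\end{lemma}

\begin{proof}
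The claims on $\zeta_i^t$ hold because the $\xi_i^{t,e}$ are martingale differences. The displacement is $-\hat\alpha$ times a sum of at most $E$ gradients, which gives the second bound. By Jensen's inequality and Lemma~\ref{l:softmax}(a), any vectors $c_i$ satisfy $\|\sum_i\omega_i^tc_i\|^2\le e^{2X}|c|_2^2$. Apply this to $c_i=\psi_i^t$, for which $\E_t\|\psi_i^t\|^2\le L^2\eta^2G^2$, and to $c_i=E^{-1}\sum_eg_i^{t,e}$.
\end{proof}

A \emph{test function} is a function $\Phi:\mathbb R^d\to\mathbb R$ that is bounded below and has a bounded, Lipschitz gradient. The objective $F$ is one. We write $p^t=\nabla\Phi(\theta^t)$ and $Q=\|p\|_T$. In inequalities that involve $p$, the constant $C$ may also depend on upper bounds for $\Phi(\theta^0)-\inf\Phi$, for $\sup\|\nabla\Phi\|$, and for the Lipschitz constant of $\nabla\Phi$.

\begin{lemma}[Descent for a Test Function]\label{l:descent}
For all $j\ge0$,
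\begin{equation}\label{eq:move}
\big\|(\theta^t-\theta^{t-j})_t\big\|_T\le j\gamma U.
\end{equation}
Moreover, every test function satisfies
\[
\langle p,u\rangle_T\le C\left(\frac1{\gamma T}+\frac1T+\gamma U^2+\eta Q\right).
\]
\end{lemma}

\begin{proof}
Put $\hat m^t=-m^t/\eta=(1-\beta_1)\sum_{j\ge0}\beta_1^ju^{t-j}$ and $\hat v^t=v^t/\eta^2$. The server update is
\[
\theta^{t+1}=\theta^t-\gamma J^t\hat m^t,\qquad J^t=\operatorname{diag}\big(1+\eta\sqrt{\hat v^t}/\epsilon\big)^{-1}.
\]
Since $\|J^t\|\le1$ and $\|\hat m\|_T\le U$, we obtain~\eqref{eq:move}. Summing the smoothness inequality for $\Phi$ over the rounds gives
\begin{equation}\label{eq:d1}
\langle p,J\hat m\rangle_T\le C\left(\frac1{\gamma T}+\gamma U^2\right).
\end{equation}

\emph{Momentum.} We have $u^t-\hat m^t=\frac{\beta_1}{1-\beta_1}(\hat m^t-\hat m^{t-1})$. Summation by parts gives
\[
\sum_{t<T}\langle p^t,\hat m^t-\hat m^{t-1}\rangle
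=\langle p^T,\hat m^{T-1}\rangle-\sum_{t<T}\langle p^{t+1}-p^t,\hat m^t\rangle.
\]
The first term has expectation at most $C$ by Lemma~\ref{l:drift}, and $\|p^{t+1}-p^t\|\le C\gamma\|\hat m^t\|$. Hence
\begin{equation}\label{eq:d2}
\langle p,u-\hat m\rangle_T\le C\left(\frac1T+\gamma U^2\right).
\end{equation}

\emph{Preconditioner.} Let $Y^t$ be the square root of the sum of the coordinates of $\hat v^t$. Then $(Y^t)^2=\beta_2(Y^{t-1})^2+(1-\beta_2)\|u^t\|^2$. For $s=t-j\ge0$, it follows that
\[
\E(Y^t)^2\le C,\qquad Y^t\le Y^{s-1}+\sum_{k=s}^t\|u^k\|,\qquad \|I-J^t\|\le\min\{1,\eta Y^t/\epsilon\}.
\]
Writing $p^t=(p^t-p^s)+p^s$, we get
\[
|\langle p^t,(I-J^t)u^s\rangle|\le\|p^t-p^s\|\,\|u^s\|+\frac\eta\epsilon\|p^s\|\,\|u^s\|\,Y^t.
\]
Both $p^s$ and $Y^{s-1}$ are known before round $s$. Lemma~\ref{l:drift} and Cauchy--Schwarz give $\E_s[\|u^s\|Y^t]\le C(Y^{s-1}+j+1)$. Fix $j$, take expectations and average over $t$. By~\eqref{eq:move} and Cauchy--Schwarz, the right side averages to at most $C(j+1)(\gamma U^2+\eta Q)$. Summing against $(1-\beta_1)\beta_1^j$ yields
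\begin{equation}\label{eq:d3}
\langle p,(I-J)\hat m\rangle_T\le C(\gamma U^2+\eta Q).
\end{equation}
Adding~\eqref{eq:d1}, \eqref{eq:d2} and~\eqref{eq:d3} proves the lemma.
\end{proof}

From now on, Assumptions~\ref{a:smooth}--\ref{a:reward} all hold. Define the reward noise and its normalized moments by
\[
z_i^t=R_i^t-\frac1W\sum_{e=E-W}^{E-1}\mu_i(\theta_i^{t,e}),\qquad
V_i^t=n\,\E_t(z_i^t)^2,\qquad
\Gamma_i^t=BE\,\E_t[z_i^t\zeta_i^t].
\]
The counterpart of~\eqref{eq:field} along the trajectory is
\[
b^t=\avg\big(A_1V_i^t\delta_i^t+A_2\Gamma_i^t\big).
\]

\begin{lemma}[Reward Noise]\label{l:reward}
Given the history before round $t$, the pairs $(z_i^t,\zeta_i^t)$ are centered and independent over $i$. They satisfy $|z_i^t|\le1$, $\E_t|z_i^t|^k\le Cn^{-k/2}$ for $1\le k\le6$, and $\E_t\|\zeta_i^t\|^2\le\sigma_0^2/n$. Moreover,
\begin{equation}\label{eq:VG}
V_i^t=\frac1W\sum_{e=E-W}^{E-1}\E_tV_i(\theta_i^{t,e}),\qquad
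\Gamma_i^t=\frac1W\sum_{e=E-W}^{E-1}\E_t\Gamma_i(\theta_i^{t,e}),
\end{equation}
and $\|b^t\|\le\Lambda$.
\end{lemma}

\begin{proof}
Clients do not interact within a round, which gives the independence. List the $BE$ samples of client $i$ in the order in which they are drawn. Their centered rewards and gradients are martingale differences. The variable $z_i^t$ averages the last $n$ centered rewards, each of absolute value at most $1$. By the Azuma--Hoeffding inequality, the conditional probability that $|z_i^t|\ge s$ is at most $2e^{-ns^2/2}$. Integration gives the moment bounds. The variable $\zeta_i^t$ averages all $BE\ge n$ centered gradients. Orthogonality of martingale differences gives its variance bound and~\eqref{eq:VG}.

Next, $V_i(\theta)\le1/4$, and $\|\Gamma_i(\theta)\|\le\sigma_0\sqrt{V_i(\theta)}$ at the local iterates by Cauchy--Schwarz. By~\eqref{eq:VG} and Jensen's inequality, $V_i^t\le1/4$ and $\|\Gamma_i^t\|\le\sigma_0\sqrt{V_i^t}$. Since $\sum_i\delta_i^t=0$, Cauchy--Schwarz also gives $\|\avg V_i^t\delta_i^t\|\le\kappa\sd(V^t)$. Thus $\|b^t\|\le\Lambda$.
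\end{proof}

Let $\ell_0=1$ and $\ell_j=-\lambda(1-\lambda)^{j-1}$ for $j\ge1$, with $0^0=1$. These coefficients decay geometrically and satisfy
\begin{equation}\label{eq:ell}
\sum_{j=0}^t\ell_j=(1-\lambda)^t,\qquad \sum_{j\ge0}|\ell_j|=2,\qquad \sum_{j\ge0}\ell_j^2=\frac2{2-\lambda}.
\end{equation}

\begin{lemma}[RPG Logits Are Filtered Noise]\label{l:logit}
Let $y_i^t=a\sum_{j=0}^t\ell_jz_i^{t-j}$. Then $|y_i^t|\le2a$, $\E|y_i^t|^k\le Cn^{-k/2}$ for $1\le k\le6$, and
\[
\|x-y\|_T\le C\chi.
\]
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{l:reward} and Minkowski's inequality. Write $R_i^t=\mu_i(\theta^t)+z_i^t+\vartheta_i^t$. Lemma~\ref{l:drift} and the Lipschitz condition give $\|\vartheta\|_T\le MG\eta$. Unrolling the baseline gives
\[
r_i^t=\sum_{j=0}^t\ell_jR_i^{t-j}-(1-\lambda)^t\varphi_i^{-1}.
\]
By~\eqref{eq:ell},
\[
r_i^t-\frac{y_i^t}a=\sum_{j=0}^t\ell_j\Big(\mu_i(\theta^{t-j})-\mu_i(\theta^t)+\vartheta_i^{t-j}\Big)+(1-\lambda)^t\big(\mu_i(\theta^t)-\varphi_i^{-1}\big).
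\]
Together with~\eqref{eq:move}, this shows that $\|r-y/a\|_T\le C(\gamma U+\eta+T^{-1/2})$.

It remains to control the volatility estimate. Its recursion implies
\[
0\le\hat\sigma_i^t-\sigma_{\min}\le\iota(\hat\sigma_i^{t-1}-\sigma_{\min})+(1-\iota)(|r_i^t|-\sigma_{\min})_+.
\]
Also,
\[
(|r_i^t|-\sigma_{\min})_+\le|r_i^t-y_i^t/a|+|y_i^t/a|^3/\sigma_{\min}^2.
\]
The last term has $\|\cdot\|_T$ at most $Cn^{-3/2}$. When the recursion is unrolled, its initial value contributes at most $CT^{-1/2}$. Hence $\|\hat\sigma-\sigma_{\min}\|_T\le C\chi$. Finally, $|r_i^t|\le1$ gives
\[
|x_i^t-ar_i^t|\le C(\hat\sigma_i^t-\sigma_{\min})+C(\tau^t-\tau_{\min}),
\]
and $\|\tau-\tau_{\min}\|_T\le CT^{-1/2}$. The triangle inequality completes the proof.
\end{proof}

\subsubsection{Main Proof}

Fix a test function $\Phi$ and let $\gamma\le1$. We apply Lemma~\ref{l:softmax} with $X=2a$.

\paragraph{i) The heterogeneity term.}
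Recall that $H^t=\avg w_i(x^t)\delta_i^t$. For any $c\in\mathbb R^N$ we have $\|\avg c_i\delta_i^t\|\le\kappa|c|_2$, and constant vectors $c$ contribute zero. Lemma~\ref{l:softmax}(b,c) therefore gives
\[
\Big\|H^t-\avg\big(y_i^t+\tfrac12(\tilde y_i^t)^2\big)\delta_i^t\Big\|\le C\big(|x^t-y^t|_2+|y^t|_6^3\big).
\]
By Lemma~\ref{l:logit}, the right side has $\|\cdot\|_T$ at most $C\chi$.

Expand $y^t$ in the variables $z^{t-j}$. In each resulting term, replace $\delta_i^t$ by $\delta_i^s$, where $s$ is the latest round whose noise occurs in that term. We have $|z_i^s|\le1$, $|\tilde z_i^s|\le2$ and $\|\delta_i^t-\delta_i^s\|\le2L\|\theta^t-\theta^s\|$. By~\eqref{eq:move} and the geometric decay of $\ell_j$, these replacements cost at most $C\gamma U$ in $\|\cdot\|_T$. Thus $\|H-\hat H\|_T\le C\chi$, where
\begin{equation}\label{eq:Hhat}
\hat H^t=a\sum_j\ell_j\,\Xi^{t-j}+\frac{a^2}2\sum_{j,k}\ell_j\ell_k\,\Pi^{t-j,t-k}
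\end{equation}
and
\[
\Xi^s=\avg z_i^s\delta_i^s,\qquad \Pi^{s,s'}=\avg\tilde z_i^s\tilde z_i^{s'}\delta_i^{\max\{s,s'\}}.
\]
Independence over clients gives $\E\|\Xi^s\|^2\le\kappa^2/(4Nn)$. The fourth moments in Lemma~\ref{l:reward} give $\E\|\Pi^{s,s'}\|^2\le C/n^2$. Hence
\begin{equation}\label{eq:Hnorm}
\|H\|_T\le C(\nu+\chi).
\end{equation}

We now compute the conditional means. We have $\E_s\Xi^s=0$, and $\E_{\max\{s,s'\}}\Pi^{s,s'}=0$ when $s\ne s'$. On the diagonal,
\[
\E_s(\tilde z_i^s)^2=\frac1n\left[\Big(1-\frac2N\Big)V_i^s+\frac{\bar V^s}N\right],
\qquad\text{so}\qquad
\E_s\Pi^{s,s}=\frac{1-2/N}n\,\avg V_i^s\delta_i^s.
\]
Take the inner product of~\eqref{eq:Hhat} with $p^t$. In each term, replace $p^t$ by $p^s$, with $s$ again the latest round in the term. By~\eqref{eq:move} and the second moments just computed, this changes $\langle p,\hat H\rangle_T$ by at most $C\gamma U\nu$. Since $p^s$ is known before round $s$, only the terms with $j=k$ in the double sum keep a nonzero mean. They contribute
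\[
\frac{a^2}2\sum_{j\ge0}\ell_j^2\,\frac1T\sum_{0\le s<T-j}\E\langle p^s,\E_s\Pi^{s,s}\rangle.
\]
The summands of the inner sum are bounded. Extending that sum to all $s<T$ therefore costs at most $C\sum_jj\ell_j^2/T\le C/T$. Using~\eqref{eq:ell}, we conclude that
\begin{equation}\label{eq:Hmean}
\left|\langle p,H\rangle_T-\frac{A_1}n\Big\langle p,\Big(\avg V_i^t\delta_i^t\Big)_t\Big\rangle_T\right|
\le C\left(Q\chi+\gamma U\nu+\frac1T\right).
\end{equation}

\paragraph{ii) The gradient noise term.}
By Lemma~\ref{l:softmax}(b,c) and Cauchy--Schwarz over clients,
\[
\Big\|Z^t-\avg(1+\tilde y_i^t)\zeta_i^t\Big\|\le C\big(|x^t-y^t|_2+|y^t|_4^2\big)\,|\zeta^t|_2.
\]
Since $p^t$ is known before round $t$, we have $\E[\|p^t\|^2|\zeta^t|_2^2]\le\sigma_0^2\,\E\|p^t\|^2/n$. By Cauchy--Schwarz and Lemma~\ref{l:logit}, the difference above changes $\langle p,Z\rangle_T$ by at most $C(\chi+1/n)Q/\sqrt n\le CQ\chi$.

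The variable $\tilde y_i^t-a\tilde z_i^t$ is also known before round $t$. Independence over clients then gives
\[
\E_t\big[(1+\tilde y_i^t)\zeta_i^t\big]=a\Big(1-\frac1N\Big)\E_t[z_i^t\zeta_i^t]=\frac{A_2}n\Gamma_i^t.
\]
Therefore
\begin{equation}\label{eq:Zmean}
\left|\langle p,Z\rangle_T-\frac{A_2}n\Big\langle p,\Big(\avg\Gamma_i^t\Big)_t\Big\rangle_T\right|\le CQ\chi.
\end{equation}

We also need the norm of $Z$. Independence gives $\|\bar\zeta\|_T^2\le\sigma_0^2/(Nn)$. Lemma~\ref{l:softmax}(b), applied to $x^t$ and $0$, gives
\[
\|Z^t-\bar\zeta^t\|^2\le C|x^t|_2^2\,|\zeta^t|_2^2=\frac C{N^2}\sum_{i,k}(x_i^t)^2\|\zeta_k^t\|^2.
\]
Given the past, $x_i^t$ depends only on the samples of client $i$. It is thus conditionally independent of $\zeta_k^t$ for $k\ne i$. For $k=i$ we use $|x_i^t|\le a$. It follows that
\[
\|Z-\bar\zeta\|_T^2\le\frac Cn\left(\|x\|_T^2+\frac1N\right).
\]
Lemma~\ref{l:logit} gives $\|x\|_T\le C(n^{-1/2}+\chi)$, so
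\begin{equation}\label{eq:Znorm}
\|Z\|_T\le C(\nu+\chi).
\end{equation}

\paragraph{iii) Combining the estimates.}
By~\eqref{eq:split}, \eqref{eq:Hnorm}, \eqref{eq:Znorm} and Lemma~\ref{l:drift}, we have $U\le\cG_T+C(\nu+\chi)$. The right side contains $C\gamma U$, and $U$ is finite. For small enough $\gamma_0$ we can absorb this term and obtain
\[
U\le C\big(\cG_T+\nu+\eta+T^{-1/2}\big).
\]
Put $\cR'=\cR+\sqrt\gamma\,\cG_T$. Each of $\sqrt\gamma\,U$, $\sqrt\gamma\,\nu$, $(\gamma T)^{-1/2}$ and $\chi$ is then at most $C\cR'$. Insert~\eqref{eq:split}, \eqref{eq:Hmean} and~\eqref{eq:Zmean} into Lemma~\ref{l:descent}, and bound the contribution of the drift by $CQ\eta$. This gives
\begin{equation}\label{eq:pre}
\Big\langle p,f+\frac bn\Big\rangle_T
\le C\left(\frac1{\gamma T}+\gamma U^2+\gamma U\nu+Q\chi\right)
\le C\big((\cR')^2+Q\cR'\big).
\end{equation}

Take $\Phi=F$, so that $p=f$ and $Q=\cG_T$. Since $\|b^t\|\le\Lambda$,
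\[
\cG_T^2\le\cG_T\left(\frac\Lambda n+C\cR'\right)+C(\cR')^2.
\]
For nonnegative numbers, $s^2\le c_1s+c_2^2$ implies $s\le c_1+c_2$. Hence
\begin{equation}\label{eq:almost}
\cG_T\le\frac\Lambda n+C\cR+C\sqrt\gamma\,\cG_T.
\end{equation}
Decrease $\gamma_0$ so that the last coefficient is at most $1/2$. Then $\cG_T\le2\Lambda/n+C\cR$. Since $\Lambda\le a^2\kappa/8+a\sigma_0/2$ and $\sqrt\gamma/n\le\cR$, it follows that $\sqrt\gamma\,\cG_T\le C\cR$. Substituting this into~\eqref{eq:almost} proves Theorem~\ref{thm:main}. \qed

\medskip
We have also shown that $\cR'\le C\cR$. By~\eqref{eq:pre}, every test function therefore satisfies
\begin{equation}\label{eq:master}
\Big\langle p,f+\frac bn\Big\rangle_T\le C\big(\cR^2+Q\cR\big)\qquad\text{for }\gamma\le\gamma_0.
\end{equation}
The threshold $\gamma_0$ does not depend on the test function.

\begin{remark}\label{rem:exact}
Suppose that the rewards are noiseless, meaning that $\rho=\mu_i(\theta)$ almost surely. Then $z=y=0$ and $b=0$. Every error of order $n^{-3/2}$ above came from a moment of $y$, so that term may be deleted from $\chi$ and $\cR$. The same proof gives~\eqref{eq:main} with neither $\Lambda/n$ nor $n^{-3/2}$. Under~\eqref{eq:rates}, we then have $\cG_T^2=O(T^{-1/2})$ for all $B,W,E,\kappa$ and $\sigma$.
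\end{remark}

\section{Proofs of Corollary~\ref{cor:rates} and Theorem~\ref{thm:bounded}}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Under~\eqref{eq:rates}, $\cR=O(T^{-1/4})+n^{-3/2}$, and $\gamma\le\gamma_0$ once $T$ exceeds a constant. For smaller $T$, use $\cG_T\le G$.

(b) The stated $\gamma$ satisfies
\[
\frac1{\gamma T}\le\frac1{\gamma_0T}+\frac1{\sqrt{NnT}},\qquad \frac\gamma{Nn}\le\frac1{\sqrt{NnT}}.
\]
Squaring~\eqref{eq:main} gives the rate. For the last claim, take $T$ and $n$ to be large enough constant multiples of $\varsigma^{-2}$ and $\max\{\varsigma^{-1},\varsigma^{-2}/N\}$. When $W=E$, the total number of prompts is $NnT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $X=h_{\max}/\tau_{\min}$ and $S^2=\kappa^2+\sigma^2/E$. Lemma~\ref{l:drift} gives $U\le C$ and $\E_t|\delta^t+\zeta^t|_2^2\le S^2$. Since $\sum_i\delta_i^t=0$,
\[
H^t+Z^t=\bar\zeta^t+\avg(w_i(x^t)-1)(\delta_i^t+\zeta_i^t).
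\]
We have $\langle f,\bar\zeta\rangle_T=0$. By Lemma~\ref{l:softmax}(a), the second term has $\|\cdot\|_T$ at most $S\sinh X$. Lemma~\ref{l:descent} with $\Phi=F$, together with~\eqref{eq:split}, gives
\[
\cG_T^2\le\cG_T\,(S\sinh X+C\eta)+C\left(\frac1{\gamma T}+\frac1T+\gamma\right).
\]
Solving this inequality and inserting~\eqref{eq:rates} proves the first claim.

If $F$ is another convex combination of the $F_i$, then~\eqref{eq:split} and Lemmas~\ref{l:drift} and~\ref{l:descent} still hold. We bound $\|H+Z\|_T\le S\cosh X$ directly by Lemma~\ref{l:softmax}(a) and conclude in the same way.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{i) The instance.}
Let $V$ attain the maximum in~\eqref{eq:Lambda}. Put $\delta_i=\kappa(V_i-\bar V)/\sd(V)$, or $\delta_i=0$ if $\sd(V)=0$. Then
\[
\sum_i\delta_i=0,\qquad |\delta|_2\le\kappa,\qquad \avg V_i\delta_i=\kappa\sd(V).
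\]
Choose $g_0>0$ with $(g_0+\kappa\sqrt N)^2+\sigma_0^2\le G^2$. Let $\theta^0=0$ and
\[
F(\theta)=\frac{g_0^2}L\log\cosh\frac{L\theta}{g_0},\qquad F_i(\theta)=F(\theta)+\delta_i\theta.
\]
A sample from $P_i(\theta)$ is generated from one uniform sign $S\in\{-1,1\}$:
\[
\rho=\tfrac12+\sqrt{V_i}\,S,\qquad g=F_i'(\theta)+\sigma_0S.
\]
We have $|F'|\le g_0$, $0\le F''\le L$, $|\delta_i|\le\kappa\sqrt N$ and $\mu_i\equiv1/2$. Thus Assumptions~\ref{a:smooth}--\ref{a:reward} hold, and $\theta^0$ minimizes $F$. By~\eqref{eq:VG}, $V_i^t=V_i$ and $\Gamma_i^t=\sigma_0\sqrt{V_i}$. Hence $b^t=\Lambda$ in every round.

\paragraph{ii) The test function.}
Suppose first that $\Lambda/n\le g_0$, and take $\Phi(\theta)=F(\theta)+\Lambda\theta/n$. Since $\log\cosh s\ge|s|-\log2$, we have $\Phi\ge-(g_0^2/L)\log2$. Also $\Phi(0)=0$, $|\Phi'|\le2g_0$ and $|\Phi''|\le L$. So $\Phi$ is a test function whose constants do not depend on $B,W,E$.

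Here $p=f+b/n$, so~\eqref{eq:master} reads $Q^2\le C(\cR^2+Q\cR)$. Therefore $Q=\|f+\Lambda/n\|_T\le C\cR$. The triangle inequality gives $|\cG_T-\Lambda/n|\le C\cR$.

If $\Lambda/n>g_0$, then $n$ is bounded by a constant, and so $\cR\ge n^{-3/2}$ is bounded below. Since $\cG_T$ and $\Lambda$ are bounded, the claim holds after enlarging $C$.

Under~\eqref{eq:rates}, $\cR\to n^{-3/2}$ as $T\to\infty$. Squaring the bound just proved and the bound of Theorem~\ref{thm:main} gives the worst-case floor. \qed

\subsection{Proof of Theorem~\ref{thm:grpo}}

\paragraph{i) The instance.}
Each client has one prompt. An output is a single binary token, with reward $1$ if it is correct and $0$ otherwise. On the prompt of client $i$, the policy is correct with probability
\[
\pi_1(\theta)=\frac78+\frac{\sin\theta}{16},\qquad \pi_i(\theta)=\frac58+\frac{\cos\theta}{16}\quad(i\ge2).
\]
With $K=2$, the advantages are $\pm1$ if the two rewards differ and $0$ otherwise. At the sampling policy the clipping is inactive, so the surrogate gradient is the group mean of the advantage times the derivative of the log-probability. Thus
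\[
g=-\frac{\pi_i'}{2\pi_i(1-\pi_i)}\,\mathbf 1\{\rho=\tfrac12\},\qquad \E g=-\pi_i'.
\]
Assumptions~\ref{a:smooth}--\ref{a:reward} hold with $F_i=-\pi_i$, $\mu_i=\pi_i$ and absolute constants. Put $k_i=\pi_i-1/2$. Then
\[
V_i(\theta)=\frac{\pi_i(1-\pi_i)}2=\frac18-\frac{k_i^2}2,\qquad \Gamma_i(\theta)=k_i\pi_i'.
\]

\paragraph{ii) The test function.}
Take
\[
\Phi=\avg\left(\frac{A_1k_i^3}6+\frac{A_2k_i^2}2\right).
\]
It is smooth and periodic, with bounds that are uniform over $A_2\in[0,a]$. Since $F_i'-F'=-\pi_i'-F'$, formula~\eqref{eq:field} becomes
\[
b(\theta)=\Phi'(\theta)+\tfrac12A_1|k|_2^2\,F'(\theta).
\]
The functions $V_i$ and $\Gamma_i$ are Lipschitz. By~\eqref{eq:VG} and Lemma~\ref{l:drift}, $|b^t-b(\theta^t)|\le C\eta$. Hence $|b^t-p^t|\le C(|f^t|+\eta)$, and~\eqref{eq:master} gives
\begin{equation}\label{eq:g1}
\frac{Q^2}n\le C\big(Q\cG_T+Q\cR+\cR^2\big).
\end{equation}

\paragraph{iii) The derivatives $\Phi'$ and $F'$ are never both small.}
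Put $\phi_i=A_1k_i^2/2+A_2k_i$. Clients $2,\dots,N$ have the same success probability, so
\[
\Phi'=\frac{(\phi_1-\phi_2)\cos\theta}{16N}-\phi_2F',\qquad
F'=\frac{(N-1)\sin\theta-\cos\theta}{16N}.
\]
We have $k_1\ge5/16$ and $0<k_2\le3/16$. Thus $\phi_1-\phi_2\ge A_1/32$, which is positive because $N\ge3$. The first identity bounds $|\cos\theta|$ by $C(|\Phi'|+|F'|)$. The second then bounds $|\sin\theta|$ in the same way. It follows that $|\Phi'|+|F'|\ge2c_0$ everywhere, for some $c_0>0$ independent of $B,W,E$. By Minkowski's inequality, $Q+\cG_T\ge2c_0$.

If $\cG_T\ge c_0$ or $\cR>1$, the theorem holds for any $c\le c_0$ and $C\ge c$. Otherwise $Q\ge c_0$ and $\cR\le1$. Dividing~\eqref{eq:g1} by $Q$ then gives $c_0/n\le C(\cG_T+\cR)$, which is the claim. \qed

\end{document}
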